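\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage[top=2.00cm,bottom=3.00cm,left=2.00cm,right=2.00cm]{geometry}

\newcommand{\C}{\mathbb C}
\newcommand{\serie}[1]{\{#1_{n}\}_n}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\loc}{L^1_{\mathrm{loc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dep}{dep}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{question}{Question}

\title{An Area Law for Perturbations of Normal Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

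\maketitle

\section{Introduction}

Let $\serie A$ be a \textit{matrix-sequence}, so that $A_n\in\C^{n\times n}$ for each $n$. A measurable function $f:[0,1]\to\C$ is a \textit{spectral symbol} of $\serie A$, in short $\serie A\sim_\lambda f$, when
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^nF(\lambda_i(A_n))=\int_0^1F(f(x))\,dx\qquad\forall\,F\in C_c(\C).
\]
Only the distribution of $f$ matters here. It is a probability measure on $\C$, which we call $\mu_f$. We write $l$ for the area measure and $\|\cdot\|_2$ for the Frobenius norm.

Symbols are often computed by comparison with a simpler sequence \cite{GLT-book}, so one needs to know which perturbations leave them unchanged. Hermitian sequences are very robust: they tolerate every perturbation with $\|Y_n\|_2=o(\sqrt n)$ \cite{BSC}, a result that extends an earlier one in \cite{golinskii}. For normal sequences, Barbarino obtained the following much more restrictive condition from an inequality of Sun \cite{Sun}.

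\begin{theorem}\cite[Section 5]{conj}\label{th:old}
Suppose that
\begin{itemize}
\item the matrices $X_n$ are normal and $\serie X\sim_\lambda f$,
\item $\|Y_n\|_2=o(1)$.
\end{itemize}
Then $\{X_n+Y_n\}_n\sim_\lambda f$.
\end{theorem}

The same paper observes that erasing one entry of the cyclic shift, a perturbation of Frobenius norm $1$, turns the symbol $e^{2\pi\ii x}$ into $0$. Symbols can therefore change when $\|Y_n\|_2$ is of order one, and in this regime it makes sense to ask for the exact price of a change. Given measurable $f,g:[0,1]\to\C$, we define the \textit{cost}
\[
c(f,g):=\inf\Big\{\liminf_{n\to\infty}\|Y_n\|_2\ :\ X_n\text{ normal},\quad \serie X\sim_\lambda f,\quad\{X_n+Y_n\}_n\sim_\lambda g\Big\}\in[0,+\infty].
\]

\begin{question}
What is the value of $c(f,g)$? In particular, is the example of the cyclic shift the cheapest possible?
\end{question}

Sun's inequality bounds $c(f,g)$ from below by the quadratic Wasserstein distance between $\mu_f$ and $\mu_g$, which suggests that one pays for the mass moved and for the distance it travels. We show that one pays instead for the area of a planar region.

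\begin{definition}\label{def:gap}
A \textit{gap function} from a probability measure $\mu$ to a probability measure $\nu$ is a real function $u\in\loc(\C)$ such that
\[
u\ge0,\qquad \Delta u=2\pi(\mu-\nu)\ \text{ as distributions},\qquad l(\{u>0\})<\infty.
\]
\end{definition}

There is at most one gap function, up to null sets. For bounded symbols $f,g$, a gap function from $\mu_f$ to $\mu_g$ exists exactly when
\begin{equation}\label{eq:bounded}
u(z)=\int_0^1\log\left|\frac{z-f(x)}{z-g(x)}\right|dx
\end{equation}
is nonnegative almost everywhere, and then it is given by this formula (see Section \ref{sec:pot}). Our main result needs no boundedness or integrability of the symbols, and no bound on $\|X_n\|$.

\begin{theorem}\label{th:main}
Let $f,g:[0,1]\to\C$ be measurable.
\begin{itemize}
\item If there is a gap function $u$ from $\mu_f$ to $\mu_g$, then
\[
c(f,g)=\sqrt{\frac{l(\{u>0\})}{\pi}},
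\]
and the infimum is attained by a pair of sequences for which $\|Y_n\|_2$ converges.
\item If there is no gap function, then $c(f,g)=+\infty$.
\end{itemize}
\end{theorem}

The lower bound comes from an inequality for single matrices. Let $N_\ve(M)$ be the number of singular values of $M$ that do not exceed $\ve$. The set of points $z$ with $N_\ve(A-zI)\ge1$ is the closed $\ve$-pseudospectrum of $A$, so the next result controls the area of a pseudospectrum, counted with multiplicity, by the distance from the normal matrices.

\begin{theorem}\label{th:area}
There is an absolute constant $C$ with the following property. If $X\in\C^{n\times n}$ is normal, $\|Y\|_2\le r$ and $0<\ve\le r/(2n)^2$, then
\[
\int_\C N_\ve(X+Y-zI)\,dl(z)\le\pi r^2\left(1+C\,\frac{\log(2n)}{\log(r/\ve)}\right).
\]
The factor $\pi$ cannot be lowered.
\end{theorem}

In the definition of $c(f,g)$ the normal sequence is free to vary. For a prescribed normal sequence, Theorem \ref{th:main} gives only the lower bound. In Section \ref{sec:stab} we prove that the threshold is nevertheless exact for the circulant sequence generated by a regular analytic Jordan curve $\gamma$: the least value of $\limsup\|Y_n\|_2^2$ that can destroy its symbol is the area enclosed by $\gamma$, divided by $\pi$. We also determine the limit of the Frobenius distance from the normal matrices for triangular Toeplitz matrices whose generating function is holomorphic near the closed unit disk.

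The closest earlier results are Theorem \ref{th:old}, the work on perturbed normal sequences in \cite{BG}, and Sun's inequality with its refinements, for which see \cite{XZ}. They give sufficient conditions for stability, or upper bounds on matching distances. To our knowledge, neither a formula for $c(f,g)$ nor the inequality in Theorem \ref{th:area} has appeared before. Several ingredients are borrowed. The use of logarithmic potentials for non-normal spectra is classical \cite{Brown}, and the role of the holes in the range of a symbol goes back to Tilli \cite{Tilli}. The quantity ``area over $\pi$'' is familiar from the theory of trace class self-commutators \cite{BergerShaw,HH}, although we use no result from it. The lower bound relies on the Gaussian regularization theorem of Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}. The upper bound uses holomorphic matrix functions with normal boundary values, which are known as models of subnormal operators \cite{AD,Yak}.

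\section{Prerequisites}

We denote by $\|\cdot\|$ the spectral norm, by $\|\cdot\|_1$ the trace norm, by $\sigma_1\ge\dots\ge\sigma_n$ the singular values, and by $\kappa(S)=\|S\|\|S^{-1}\|$ the condition number. Henrici's \textit{departure from normality} \cite{Henrici} is defined by
\[
\dep(B)^2=\|B\|_2^2-\sum_{i=1}^n|\lambda_i(B)|^2 .
\]
The open disk with center $x$ and radius $R$ is $D(x,R)$, and $D_R=D(0,R)$. The letter $C$ stands for absolute constants that may change from line to line.

\subsection{Symbols and Potentials}\label{sec:pot}

For a matrix $A$, let $\mu_A$ be the normalized counting measure of its eigenvalues. For a polynomial $p$, let $\mu_p$ be that of its zeros. Thus $\serie A\sim_\lambda f$ says that $\mu_{A_n}\to\mu_f$ weakly. Recall that probability measures converging to a probability measure as distributions also converge weakly.

We use without further comment Weyl's lemma, Harnack's inequality and the minimum principle for superharmonic functions; see \cite{AG}. The potential of a compactly supported finite signed measure $\mu$ is
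\[
U^\mu(z)=\int\log|z-w|\,d\mu(w),\qquad\Delta U^\mu=2\pi\mu .
\]
The map $w\mapsto\log|\cdot-w|$ is continuous from $\C$ to $\loc$. Hence, for measures of bounded total variation carried by a fixed compact set, the potentials form a relatively compact subset of $\loc$, and weak convergence of the measures gives $\loc$ convergence of the potentials.

The difference of two gap functions from $\mu$ to $\nu$ is harmonic on $\C$ and vanishes on a set of positive area, so it is zero. Suppose now that $\mu,\nu$ have compact support, and put $v=U^\mu-U^\nu$. This function is harmonic near infinity and tends to $0$ there. If $v\ge0$ almost everywhere, the minimum principle at infinity shows that $v$ vanishes outside a disk, so it is a gap function. Conversely, a gap function $u$ is harmonic outside a disk and vanishes there on a set of positive area, hence identically. Liouville's theorem then gives $u=v$. This justifies \eqref{eq:bounded}.

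\subsection{Three Known Results}

\begin{lemma}\cite{Sun}\label{sun}
If $X\in\C^{n\times n}$ is normal and $Y$ is arbitrary, the eigenvalues can be ordered so that
\[
\sum_{i=1}^n|\lambda_i(X+Y)-\lambda_i(X)|^2\le n\|Y\|_2^2 .
\]
\end{lemma}

If $\lambda_i$ is a simple eigenvalue with right and left eigenvectors $v_i,w_i$ and $w_i^Hv_i=1$, its condition number is $\kappa_i=\|v_i\|\|w_i\|$.

\begin{lemma}\cite[Theorem 1.5]{BKMS}\label{bkms}
Let $A\in\C^{n\times n}$ and $\delta>0$, and let $G$ have independent centered complex Gaussian entries with $\mathbb E|g_{ij}|^2=1/n$. The eigenvalues $\lambda_i$ of $A+\delta G$ are almost surely simple, and for every open set $V\subseteq\C$
\[
\mathbb E\sum_{\lambda_i\in V}\kappa_i^2\le\frac{n^2}{\pi\delta^2}\,l(V).
\]
\end{lemma}

In \cite{BKMS} it is assumed that $\|A\|\le1$ and $\delta<1$. Dividing $A$, $\delta$ and $V$ by the same large number removes this restriction.

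\begin{lemma}\label{fact}
Let $W$ be a real-analytic function on the unit circle whose values are positive definite $d\times d$ matrices. Then $W=\Phi^H\Phi$ on the circle, where $\Phi$ is holomorphic and invertible in a neighbourhood of $\overline{D_1}$.
\end{lemma}

Indeed, the spectral factorization theorem in the Wiener algebra \cite{GK} gives such a factorization with $\Phi,\Phi^{-1}$ holomorphic in $D_1$ and continuous on $\overline{D_1}$. The formula $\Phi(\zeta)=(\Phi(1/\bar\zeta)^H)^{-1}W(\zeta)$ continues $\Phi$ across the circle.

\subsection{Toeplitz and Circulant Matrices}

Let $J_m$ be the nilpotent Jordan block of size $m$ with ones below the diagonal, and let $P_m=J_m+e_1e_m^T$ be the cyclic shift. Given a $d\times d$ matrix function $a(\zeta)=\sum_{k\ge0}a_k\zeta^k$, holomorphic near $\overline{D_1}$, set
\[
T_m(a)=\sum_{k\ge0}J_m^k\otimes a_k,\qquad C_m(a)=\sum_{k\ge0}P_m^k\otimes a_k .
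\]
The matrix $T_m(a)$ is block triangular, and all its diagonal blocks are equal to $a(0)$. The matrix $C_m(a)$ is unitarily similar to the direct sum of the matrices $a(e^{2\pi\ii j/m})$, $1\le j\le m$.

\begin{lemma}\label{circ}
$\displaystyle\lim_{m\to\infty}\|C_m(a)-T_m(a)\|_2^2=\sum_{k\ge1}k\|a_k\|_2^2$.
\end{lemma}
\begin{proof}
For $1\le k<m$, the matrix $P_m^k-J_m^k$ has $k$ entries equal to one and all others zero, and different values of $k$ use different positions. The terms with $k\ge m$ have total norm at most $\sqrt m\sum_{k\ge m}\|a_k\|_2$. This tends to zero because the $a_k$ decay geometrically.
\end{proof}

\section{The Problem}

We first look at what the two theorems say in simple cases, and then prove Theorem \ref{th:area}.

\subsection{Some Examples}\label{sec:ex}

Take $f(x)=e^{2\pi\ii x}$ and $g=tf$, with $t\ge0$. Formula \eqref{eq:bounded} gives
\[
u(z)=\log\max(|z|,1)-\log\max(|z|,t),
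\qquad\text{so}\qquad
c(f,tf)=\begin{cases}1&0\le t<1,\\0&t=1,\\+\infty&t>1.\end{cases}
\]
The example of the cyclic shift is therefore optimal. Moreover, shrinking the circle by an arbitrarily small amount costs as much as collapsing it to a point. Lemma \ref{sun} only gives $c(f,tf)\ge|1-t|$.

Next, let $\mu_f$ be uniform on $D_1$, fix $0<\rho\le1$, and obtain $g$ from $f$ by replacing all values in $D_\rho$ with $0$. The gap function is $\frac12(|z|^2-\rho^2)-\rho^2\log(|z|/\rho)$ on $D_\rho$ and zero elsewhere, so $c(f,g)=\rho$. In this case there are changes of arbitrarily small positive cost.

Finally, $\|J_n-P_n\|_2=1$, and the vector $(1,z,\dots,z^{n-1})^T$ shows that $\sigma_n(J_n-zI)\le|z|^n$. For $0<\ve<1$ we get
\[
\int_\C N_\ve(J_n-zI)\,dl(z)\ge\pi\ve^{2/n}.
\]
With $r=1$ and $\ve=e^{-\sqrt n}$, this lower bound and the upper bound in Theorem \ref{th:area} both tend to $\pi$. This proves the last assertion of that theorem.

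\subsection{Departure from Normality}

The proof of Theorem \ref{th:area} compares two estimates for the departure from normality of a regularized matrix. Both have leading term proportional to $\log(1/\ve)$. The coefficient is the squared distance from the normal matrices in one of them, and the area in the other.

The first estimate says that, close to a normal matrix, only a badly conditioned similarity can reduce the Frobenius norm by much.

\begin{lemma}\label{sim}
If $X$ is normal, $B$ is arbitrary and $S$ is invertible, then
\[
\|B\|_2^2-\|S^{-1}BS\|_2^2\le2\big(1+\log\kappa(S)\big)\|B-X\|_2^2 .
\]
In particular, the right-hand side bounds $\dep(B)^2$ when $S$ diagonalizes $B$.
\end{lemma}
\begin{proof}
Using a singular value decomposition of $S$ and a unitary change of basis, we may assume that $S=\diag(s_i)$ with $s_i>0$. Put $Y=B-X$ and $t_{ij}=2\log(s_j/s_i)$, so that $t_{ij}\le2\log\kappa(S)$. The $i$-th row and the $i$-th column of a normal matrix have the same norm, hence $\sum_{i,j}t_{ij}|x_{ij}|^2=0$. Adding this zero sum, we get
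\[
\|B\|_2^2-\|S^{-1}BS\|_2^2=\sum_{i,j}\Big[(1-e^{t_{ij}})|b_{ij}|^2+t_{ij}|b_{ij}-y_{ij}|^2\Big].
\]
The terms with $t_{ij}=0$ vanish. For real $t\ne0$ and complex $b,y$, maximizing over $|b|$ gives
\[
(1-e^t)|b|^2+t|b-y|^2\le-(e^t-1-t)|b|^2+2|t||b||y|+t|y|^2\le\left(\frac{t^2}{e^t-1-t}+t\right)|y|^2 .
\]
If $t>0$, the last coefficient is at most $2+t$, because $e^t-1-t\ge t^2/2$. If $t=-s<0$, it is at most $2$: this is equivalent to $(2+s)e^{-s}\ge2-s$, that is, to $\tanh(s/2)\le s/2$. Summing over $i,j$ completes the proof.
\end{proof}

A well conditioned diagonalization is provided by Lemma \ref{bkms}. We follow the argument of \cite[Theorem 1.1]{BKMS}, with a choice of $V$ that avoids any dependence on $\|X\|$.

\begin{lemma}\label{reg}
Let $X\in\C^{n\times n}$ be normal, $\|Y\|\le1$ and $0<\ve\le1$. There is a matrix $E$ with $\|E\|_2\le\ve$ such that $X+Y+E$ is diagonalized by a matrix $S$ with $\kappa(S)\le9n^3/\ve$.
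\end{lemma}
\begin{proof}
Let $V$ be the union of the disks $D(\lambda_i(X),3)$, so that $l(V)\le9\pi n$. Take $E=\delta G$ with $\delta=\ve/(2\sqrt n)$. Then $\mathbb E\|E\|_2^2=\ve^2/4$, and Lemma \ref{bkms} applied to $X+Y$ gives $\mathbb E\sum_{\lambda_i\in V}\kappa_i^2\le36n^4/\ve^2$. By Markov's inequality, with probability at least $1/4$ we have both
\[
\|E\|_2\le\ve,\qquad\sum_{\lambda_i\in V}\kappa_i^2\le72n^4/\ve^2 .
\]
In that case $\|Y+E\|\le2$, so all eigenvalues of $X+Y+E$ lie in $V$ by the Bauer--Fike theorem. If the columns of $S$ are unit eigenvectors, then $\kappa(S)^2\le\|S\|_2^2\|S^{-1}\|_2^2=n\sum_i\kappa_i^2\le72n^5/\ve^2$.
\end{proof}

\subsection{Area of the Pseudospectrum}

The second estimate says that a large pseudospectrum forces a large departure from normality.

\begin{lemma}\label{det}
Let $B\in\C^{n\times n}$, and suppose that its off-diagonal part has Frobenius norm at most $2$. For $0<\eta<1/n$,
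\[
\log\frac1{n\eta}\int_\C N_\eta(B-zI)\,dl(z)\le\frac\pi2\dep(B)^2+C\log(2n).
\]
\end{lemma}
\begin{proof}
Write $B=\diag(x_i)+Y$, where $Y$ has zero diagonal. Let $r_i$ be the norm of the $i$-th row of $Y$, so that $\sum r_i^2\le4$. Define
\[
\psi(z)=\log|\det(B-zI)|-\sum_{i=1}^n\log|x_i-z| .
\]
For $|w|<R$ one has $\int_{D_R}\log|z-w|\,dl(z)=\pi R^2\log R-\frac\pi2R^2+\frac\pi2|w|^2$. Hence, for all large $R$,
\begin{equation}\label{eq:total}
\int_{D_R}\psi\,dl=\frac\pi2\Big(\sum_i|\lambda_i(B)|^2-\sum_i|x_i|^2\Big)\ge-\frac\pi2\dep(B)^2 .
\end{equation}
Put $\rho=4n$ and $V=\bigcup_iD(x_i,\rho)$, so that $l(V)\le16\pi n^3$. Outside $V$ we have $\sigma_n(B-zI)\ge\rho-2>\eta$, so $N_\eta(B-zI)=0$ there. We bound the integral of $\psi$ from above on $V$ and on its complement.

\medskip\noindent\textit{Inside $V$.} Fix $z$, and let $M=B-zI$ and $k=N_\eta(M)$. The sum of the principal minors of $MM^H$ of order $n-k$ is at least $(\sigma_1(M)\cdots\sigma_{n-k}(M))^2$, and there are at most $n^k$ such minors. By Hadamard's inequality, there is a set $\mathcal I$ of $n-k$ indices such that
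\[
|\det M|^2\le\eta^{2k}n^k\prod_{i\in\mathcal I}\big(|x_i-z|^2+r_i^2\big).
\]
With $\tau_i=r_i^2+1/n$, it follows that
\begin{align*}
\psi(z)&\le k\log(n\eta)+\frac12\sum_{i\in\mathcal I}\log\Big(1+\frac{r_i^2}{|x_i-z|^2}\Big)+\frac12\sum_{i\notin\mathcal I}\log\frac1{n|x_i-z|^2}\\
&\le k\log(n\eta)+\frac12\sum_{i=1}^n\log\Big(1+\frac{\tau_i}{|x_i-z|^2}\Big).
\end{align*}
Among sets of given area, a radially decreasing function has the largest integral on the centered disk. Since $\tau_i\ge1/n$,
\[
\int_V\log\Big(1+\frac{\tau_i}{|x_i-z|^2}\Big)dl(z)\le\pi\int_0^{16n^3}\log\Big(1+\frac{\tau_i}s\Big)ds\le\pi\tau_i\big(1+\log(1+16n^4)\big).
\]
As $\sum\tau_i\le5$, we obtain
\begin{equation}\label{eq:in}
\int_V\psi\,dl\le\log(n\eta)\int_\C N_\eta(B-zI)\,dl(z)+C\log(2n).
\end{equation}

\medskip\noindent\textit{Outside $V$.} Let $K=\diag\big((x_i-z)^{-1}\big)Y$. Then $\psi=\log|\det(I+K)|$, $\tr K=0$ and $\|K\|_2\le2/\min_i|x_i-z|\le1/2$. The series of the logarithm, together with $|\tr K^j|\le\|K\|_2^j$ for $j\ge2$, gives
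\[
\Big|\psi+\frac12\Re\tr K^2\Big|\le\|K\|_2^3\le8\sum_i|x_i-z|^{-3}.
\]
The integral of the right-hand side over $\C\setminus V$ is at most $16\pi n/\rho=4\pi$.

Let $g_i(z)$ be equal to $(x_i-z)^{-1}$ outside $D(x_i,\rho)$ and to zero inside. On $\C\setminus V$ we have $\tr K^2=\sum_{i,j}y_{ij}y_{ji}g_ig_j$, where $\sum_{i,j}|y_{ij}y_{ji}|\le4$. The set $V\setminus D(x_i,\rho)$ has area at most $\pi(n-1)\rho^2$, so comparison with an annulus gives $\int_V|g_i|^2dl\le\pi\log n$. Therefore $\int_V|g_ig_j|\,dl\le\pi\log n$. We claim that
\[
\limsup_{R\to\infty}\Big|\int_{D_R}g_ig_j\,dl\Big|\le8\pi .
\]
Moving the center of $D_R$ to $(x_i+x_j)/2$ changes the integral by $o(1)$, and the integral is invariant under dilations. So we may assume that $\rho=1$ and $x_i=-x_j=b$. Let $s=\max(1,|b|)$. For $|z|>2s$ the integrand is $1/(z^2-b^2)$, whose mean on each circle centered at $0$ is zero. Wherever the integrand does not vanish, the larger of the numbers $|z\pm b|$ is at least $s$, so $|g_ig_j|\le s^{-1}(|z-b|^{-1}+|z+b|^{-1})$. The integral of this bound over $D_{2s}$ is at most $8\pi$, and the claim follows. Altogether,
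\begin{equation}\label{eq:out}
\limsup_{R\to\infty}\int_{D_R\setminus V}\psi\,dl\le C\log(2n).
\end{equation}
The lemma follows from \eqref{eq:total}, \eqref{eq:in} and \eqref{eq:out}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:area}]
By scaling and a unitary change of basis, we may assume that $r=1$ and that $X$ is diagonal. Put $t=\log(1/\ve)$, so that $t\ge2\log(2n)$. Let $B=X+Y+E$ be the matrix given by Lemma \ref{reg}. Since $\|B-X\|_2\le1+\ve$ and $\ve t\le1$, Lemma \ref{sim} yields
\[
\dep(B)^2\le2(1+\ve)^2\big(1+\log(9n^3)+t\big)\le2t+C\log(2n).
\]
The off-diagonal part of $B$ has Frobenius norm at most $2$, and $N_\ve(X+Y-zI)\le N_{2\ve}(B-zI)$ for all $z$. Lemma \ref{det} with $\eta=2\ve$ gives
\[
\big(t-\log(2n)\big)\int_\C N_\ve(X+Y-zI)\,dl(z)\le\pi t+C\log(2n).
\]
Dividing by $t-\log(2n)\ge t/2$, we get the stated bound. Its sharpness was shown in Section \ref{sec:ex}.
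\end{proof}

\section{The Cost of a Change of Symbol}

\subsection{Lower Bound}

We state the lower bound for subsequences, since we will also need it when the perturbed sequence is not known to have a symbol.

\begin{lemma}\label{lower}
Let $r>0$, and let $n$ run through an infinite set of integers. Suppose that
\begin{itemize}
\item $X_n$ is normal, $A_n=X_n+Y_n$ and $\|Y_n\|_2\le r$,
\item $\mu_{X_n}\to\mu$ and $\mu_{A_n}\to\nu$ weakly, where $\mu,\nu$ are probability measures.
\end{itemize}
Then there is a gap function $u$ from $\mu$ to $\nu$, and $l(\{u>0\})\le\pi r^2$.
\end{lemma}
\begin{proof}
We may assume that $X_n=\diag(x_i)$. Let $K_n(z)=(X_n-zI)^{-1}Y_n$, with eigenvalues $k_j(z)$, and set
\[
u_n(z)=U^{\mu_{X_n}}(z)-U^{\mu_{A_n}}(z)=-\frac1n\sum_{j=1}^n\log|1+k_j(z)| .
\]
If $r_i$ is the norm of the $i$-th row of $Y_n$, then $\sum_j|k_j|\le\|K_n\|_1\le\sum_ir_i/|x_i-z|$. Since $\sum r_i\le r\sqrt n$,
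\begin{equation}\label{eq:K}
\int_{D_R}\sum_j|k_j|\,dl\le2\pi Rr\sqrt n\qquad\forall\,R>0.
\end{equation}
The inequality $\log|1+k|\le|k|$ then shows that the negative part of $u_n$ tends to zero in $\loc$.

Put $\ve_n=re^{-n^{1/4}}$ and $\Lambda_n=\{z:\sigma_n(A_n-zI)\le\ve_n\}$. Theorem \ref{th:area} gives
\begin{equation}\label{eq:Lambda}
\limsup_{n\to\infty}l(\Lambda_n)\le\pi r^2 .
\end{equation}
For almost every $z\notin\Lambda_n$ we have $(I+K_n)^{-1}=I-(A_n-zI)^{-1}Y_n$, and so $|1+k_j|^{-1}\le1+r/\ve_n$. Distinguishing the cases $|k_j|\le1/2$ and $|k_j|>1/2$, we find
\[
-\log|1+k_j|\le2|k_j|\log(2+r/\ve_n).
\]
By \eqref{eq:K}, for each fixed $R$,
\begin{equation}\label{eq:off}
\int_{D_R\setminus\Lambda_n}|u_n|\,dl=O(n^{-1/4}).
\end{equation}

We now show that $\{u_n\}_n$ is relatively compact in $L^1(D_R)$ for every $R>r$. Write $u_n=v_n+h_n$, where $v_n$ is the potential of the restriction of $\mu_{X_n}-\mu_{A_n}$ to $D_{3R}$. The functions $v_n$ are relatively compact in $L^1(D_{3R})$. The functions $h_n$ are harmonic in $D_{3R}$, and their negative parts are bounded in $L^1(D_{3R})$. By the mean value property, they are uniformly bounded from below on $D_{2R}$. By \eqref{eq:Lambda} and \eqref{eq:off}, the integrals of $|h_n|$ over $D_R\setminus\Lambda_n$ are bounded, while the areas of these sets stay away from zero for large $n$. Hence $\inf_{D_R}h_n$ is bounded from above. By Harnack's inequality the $h_n$ are uniformly bounded on $D_{3R/2}$, so they are relatively compact in $L^1(D_R)$, and so are the $u_n$.

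Along a subsequence, $u_n\to u$ in $\loc$. The limit satisfies $u\ge0$ and $\Delta u=2\pi(\mu-\nu)$. For all $\delta,R>0$,
\[
l(\{u>\delta\}\cap D_R)\le l(\Lambda_n)+\frac1\delta\int_{D_R\setminus\Lambda_n}|u|\,dl ,
\]
and the last integral tends to zero by \eqref{eq:off}. Letting $n\to\infty$, and then $R\to\infty$ and $\delta\to0$, we conclude that $l(\{u>0\})\le\pi r^2$.
\end{proof}

\subsection{Rational Lemniscates}

The example of the cyclic shift is the pair $C_m(a),T_m(a)$ for $a(\zeta)=\zeta$. We construct a similar pair for regions bounded by rational lemniscates.

\begin{lemma}\label{lemn}
Let $p,q$ be coprime polynomials of the same degree $d\ge1$. Suppose that
\begin{itemize}
\item $p$ is monic and the leading coefficient $t$ of $q$ lies in $(0,1)$,
\item the zeros of $p-\zeta q$ are simple whenever $|\zeta|=1$.
\end{itemize}
Let $\Omega=\{z:|p(z)|<|q(z)|\}$. Then
\[
\omega=\mu_p+\frac1{2\pi d}\,\Delta\log^+|q/p|
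\]
is a probability measure, and there are matrix-sequences $\serie X$, $\serie A$, with every $X_n$ normal, such that
\[
\mu_{X_n}\to\omega,\qquad\mu_{A_n}\to\mu_p,\qquad\|A_n-X_n\|_2^2\to l(\Omega)/\pi .
\]
\end{lemma}
\begin{proof}
Let $\Gamma(\zeta)$ be the matrix of multiplication by $z$ on $\C[z]/(p-\zeta q)$ in the basis $1,z,\dots,z^{d-1}$. It is a companion matrix of $(p-\zeta q)/(1-t\zeta)$, so it is holomorphic for $|\zeta|<1/t$. For $|\zeta|=1$, let $z_1,\dots,z_d$ be the zeros of $p-\zeta q$, and put $Z=\diag(z_i)$ and $V=[z_i^{j-1}]_{i,j=1}^d$. Then $V$ is invertible and $V\Gamma=ZV$.

The zeros are locally analytic functions of $\zeta$, and $W=V^HV$ does not depend on their order. So $W$ is real-analytic and positive definite on the circle. Write $W=\Phi^H\Phi$ as in Lemma \ref{fact}, and define
\[
a(\zeta)=\Phi(\zeta)\Gamma(\zeta)\Phi(\zeta)^{-1}=\sum_{k\ge0}a_k\zeta^k .
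\]
This function is holomorphic near $\overline{D_1}$, and the eigenvalues of $a(0)$ are the zeros of $p$. On the circle, $Q=V\Phi^{-1}$ is unitary and $a=Q^HZQ$ is normal.

Let $\zeta=e^{\ii\theta}$, and denote derivatives in $\theta$ by a prime. Locally we have
\[
a'=Q^H\big(Z'+ZQ'Q^H-Q'Q^HZ\big)Q,\qquad\text{and therefore}\qquad\tr(a^Ha')=\sum_{i=1}^d\overline{z_i}\,z_i' ,
\]
because $Z$ and $Z^H$ commute. The set $\Omega$ is bounded, since $|p/q|\to1/t>1$ at infinity. The map $p/q$ sends $\Omega$ into $D_1$ and is conformal at every point of $\partial\Omega$. As $\theta$ runs over $[0,2\pi)$, the points $z_i$ thus cover $\partial\Omega$ exactly once, with $\Omega$ on their left. By Green's formula,
\[
\sum_{k\ge1}k\|a_k\|_2^2=\frac1{2\pi\ii}\int_0^{2\pi}\tr(a^Ha')\,d\theta=\frac1{2\pi\ii}\int_{\partial\Omega}\bar z\,dz=\frac{l(\Omega)}\pi .
\]

Let $m=\lfloor n/d\rfloor$, and obtain $X_n$ and $A_n$ from $C_m(a)$ and $T_m(a)$ by appending a zero block of size $n-md$. Then $X_n$ is normal, $\mu_{A_n}\to\mu_p$, and $\|A_n-X_n\|_2^2\to l(\Omega)/\pi$ by Lemma \ref{circ}. By convergence of Riemann sums, $\mu_{X_n}$ tends to the probability measure $\frac1{2\pi}\int_0^{2\pi}\mu_{p-e^{\ii\theta}q}\,d\theta$. This measure is $\omega$, as one sees by taking the Laplacian in Jensen's formula
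\[
\frac1{2\pi}\int_0^{2\pi}\log|p-e^{\ii\theta}q|\,d\theta=\log|p|+\log^+|q/p| .\qedhere
\]
\end{proof}

\subsection{Upper Bound}

It remains to approximate an arbitrary gap function by lemniscates without increasing the area. We first reduce to compactly supported measures. This step is needed only for unbounded symbols.

\begin{lemma}\label{trunc}
Let $u$ be a gap function from $\mu$ to $\nu$. For all large $L$ there are probability measures $\alpha_L,\beta_L$ on $\overline{D_L}$ such that $w_L=U^{\alpha_L}-U^{\beta_L}$ has the following properties.
\begin{enumerate}
\item $w_L=0$ outside $\overline{D_L}$, and $w_L\le0$ almost everywhere on $\{u=0\}$.
\item As $L\to\infty$, $w_L\to u$ in $\loc$ and $\beta_L\to\nu$ weakly.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal G_L(z,y)=\log\big|\frac{L^2-z\bar y}{L(z-y)}\big|$ be the Green function of $D_L$, extended by zero when $z$ or $y$ is not in $D_L$. Set
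\[
v_L(z)=\int\mathcal G_L(z,y)\,d(\nu-\mu)(y).
\]
The function $h_L=u-v_L$ is harmonic in $D_L$. Since $u\ge0$, the function $-h_L$ is a harmonic minorant of the Green potential of $\nu$. The greatest harmonic minorant of a Green potential is zero \cite[Chapter 4]{AG}, so $h_L\ge0$. Hence $v_L\le u$ almost everywhere in $\C$.

Since $\mu$ and $\nu$ have the same mass,
\[
v_L(Lz)=\int\big[\mathcal G_1(z,y/L)-\mathcal G_1(z,0)\big]\,d(\nu-\mu)(y).
\]
The map $y\mapsto\mathcal G_1(\cdot,y)$, with values in $L^1(D_1)$, is bounded and is continuous at $0$. By dominated convergence, $v_L(L\,\cdot)\to0$ in $L^1(D_1)$. Moreover, $u(L\,\cdot)$ vanishes outside a set of area $l(\{u>0\})/L^2$. So the nonnegative harmonic functions $h_L(L\,\cdot)$ tend to zero in measure on $D_1$. By Harnack's inequality, $\sup_{D_{L/2}}h_L\to0$. This proves that $v_L\to u$ in $\loc$.

For $y\in D_L$, let $\omega_{L,y}$ be the harmonic measure of $D_L$ at $y$. On the whole plane,
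\[
\frac1{2\pi}\Delta v_L=(\mu-\nu)|_{D_L}+\tau_L,\qquad\tau_L=\int_{D_L}\omega_{L,y}\,d(\nu-\mu)(y).
\]
The total variation of $\tau_L$ is at most
\[
\int_{D_L}\|\omega_{L,y}-\omega_{L,0}\|_{TV}\,d(\mu+\nu)(y)+|(\nu-\mu)(D_L)| ,
\]
which tends to zero by the formula for the Poisson kernel and dominated convergence. The positive measures $\mu|_{D_L}+\tau_L^+$ and $\nu|_{D_L}+\tau_L^-$ have the same mass $M_L$, and $M_L\to1$. Divide them by $M_L$ to obtain $\alpha_L$ and $\beta_L$. By Liouville's theorem $w_L=v_L/M_L$ almost everywhere, and both properties follow.
\end{proof}

\begin{lemma}\label{upper}
Let $u$ be a gap function from $\mu$ to $\nu$. There are matrix-sequences $\serie X$, $\serie A$, with every $X_n$ normal, such that
\[
\mu_{X_n}\to\mu,\qquad\mu_{A_n}\to\nu,\qquad\limsup_{n\to\infty}\|A_n-X_n\|_2^2\le l(\{u>0\})/\pi .
\]
\end{lemma}
\begin{proof}
Fix a metric for the weak convergence of probability measures, and let $L$ be a large integer. The measures $\beta_L$ and $\alpha_L$ of Lemma \ref{trunc} are weak limits of measures $\mu_p$ and $\mu_{\tilde q}$, where $p,\tilde q$ are coprime monic polynomials of equal degree $d$ with all zeros in $D_{L+1}$. The corresponding functions $\frac1d\log|\tilde q/p|$ converge to $w_L$ in $\loc$. They also converge to zero uniformly on the circle $|z|=L+2$, and hence outside it by the maximum principle. We can therefore choose $p_L,\tilde q_L$, of degree $d_L$, so that $\mu_{p_L}$ is within $1/L$ of $\beta_L$ and the function $\tilde w_L=\frac1{d_L}\log|\tilde q_L/p_L|$ satisfies
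\[
\int_{D_{L+2}}|\tilde w_L-w_L|\,dl\le\frac1{L^2},\qquad|\tilde w_L|\le\frac1L\quad\text{outside }D_{L+2}.
\]
A nonconstant rational function has finitely many critical values. So there is $\delta_L\in(1/L,2/L)$ such that $p_L$ and $q_L=e^{-d_L\delta_L}\tilde q_L$ satisfy the hypotheses of Lemma \ref{lemn}. Let $\Omega_L$ and $\omega_L$ be the set and the measure of that lemma.

We have $\Omega_L=\{\tilde w_L>\delta_L\}\subseteq D_{L+2}$. At almost every point of $\Omega_L\cap\{u=0\}$ we have $w_L\le0$, and so $|\tilde w_L-w_L|>1/L$. Consequently
\[
l(\Omega_L)\le l(\{u>0\})+1/L .
\]
Moreover, $\mu_{p_L}\to\nu$, and $\frac1{d_L}\log^+|q_L/p_L|=(\tilde w_L-\delta_L)^+$ tends to $u^+=u$ in $\loc$. Hence
\[
\omega_L\to\nu+\frac1{2\pi}\Delta u=\mu
\]
as distributions, and thus weakly. Let $\{X_{n,L}\}_n$ and $\{A_{n,L}\}_n$ be the sequences given by Lemma \ref{lemn}. If $L(n)\to\infty$ slowly enough, then $X_n=X_{n,L(n)}$ and $A_n=A_{n,L(n)}$ have the required properties.
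\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Consider a pair of sequences as in the definition of $c(f,g)$, and a number $r>\liminf\|Y_n\|_2$. Lemma \ref{lower}, applied to the indices with $\|Y_n\|_2\le r$, shows that the gap function $u$ from $\mu_f$ to $\mu_g$ exists and that $l(\{u>0\})\le\pi r^2$. So $c(f,g)=+\infty$ when there is no gap function. When there is one, its uniqueness gives $\pi\liminf\|Y_n\|_2^2\ge l(\{u>0\})$ for every pair. For the pair of Lemma \ref{upper}, with $Y_n=A_n-X_n$, we then have $\pi\|Y_n\|_2^2\to l(\{u>0\})$.
\end{proof}

\section{Stability of Normal Sequences}\label{sec:stab}

When the symbol takes its values in a closed set of zero area, the cost is a sum of areas of holes of that set.

\begin{corollary}\label{holes}
Let $\Sigma\subseteq\C$ be closed with $l(\Sigma)=0$, and let $f$ be a measurable function with values in $\Sigma$. Let $s\in[0,+\infty]$ be the infimum of the areas of the connected components of $\C\setminus\Sigma$.
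\begin{enumerate}
\item If $c(f,g)<\infty$, then $\pi c(f,g)^2$ is the total area of some family of these components.
\item If the matrices $X_n$ are normal, $\serie X\sim_\lambda f$ and $\pi\limsup\|Y_n\|_2^2<s$, then $\{X_n+Y_n\}_n\sim_\lambda f$.
\end{enumerate}
\end{corollary}
\begin{proof}
$1.)$ Let $u$ be a gap function from $\mu_f$ to any probability measure $\nu$. In each component of $\C\setminus\Sigma$ we have $\Delta u=-2\pi\nu\le0$, so $u$ agrees there almost everywhere with a nonnegative superharmonic function. Such a function is either identically zero or strictly positive. Up to a null set, $\{u>0\}$ is therefore a union of components, and Theorem \ref{th:main} applies.

\noindent$2.)$ Choose $r>0$ such that $\pi r^2<s$ and $\|Y_n\|_2\le r$ for large $n$. In the matching of Lemma \ref{sun}, at most $nr^2/t^2$ eigenvalues move by more than $t$, so the measures $\mu_{X_n+Y_n}$ are tight. Let $\nu$ be one of their weak limit points. By Lemma \ref{lower}, there is a gap function $u$ from $\mu_f$ to $\nu$ with $l(\{u>0\})<s$. By the first part of the proof $u=0$, and so $\nu=\mu_f$.
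\end{proof}

In particular, for $f(x)=e^{2\pi\ii x}$ the cost $c(f,g)$ takes only the values $0$, $1$ and $+\infty$. For circulant sequences generated by analytic Jordan curves, the threshold of Corollary \ref{holes} is reached by the given sequence itself.

\begin{corollary}\label{curve}
Let $\gamma:\mathbb R\to\C$ be real-analytic, $1$-periodic and injective on $[0,1)$, with $\gamma'$ nowhere zero. Let $\Omega$ be the domain enclosed by $\gamma$, and let $X_n$ be a circulant matrix with eigenvalues $\gamma(k/n)$, $1\le k\le n$.
\begin{enumerate}
\item If $\limsup\|Y_n\|_2^2<l(\Omega)/\pi$, then $\{X_n+Y_n\}_n\sim_\lambda\gamma$.
\item There is a sequence $\serie Y$ with $\|Y_n\|_2^2\to l(\Omega)/\pi$ for which $\{X_n+Y_n\}_n\sim_\lambda\gamma$ fails.
\end{enumerate}
\end{corollary}
\begin{proof}
$1.)$ Apply Corollary \ref{holes} with $\Sigma=\partial\Omega$.

\noindent$2.)$ Let $\varphi(\zeta)=\sum\varphi_k\zeta^k$ be a conformal map of $D_1$ onto $\Omega$. By Schwarz reflection it extends conformally to a neighbourhood of $\overline{D_1}$. There are thus constants $c_1,c_2>0$, depending on $\gamma$ and $\varphi$, such that the $m$ points $\varphi(e^{2\pi\ii j/m})$ are at mutual distance at least $c_1/m$, and each of them is within $c_2/n$ of an eigenvalue of $X_n$. Take $m=\lfloor\theta n\rfloor$, where $0<\theta<\min(1,c_1/(2c_2))$, so that these eigenvalues are distinct. Moving them onto the points $\varphi(e^{2\pi\ii j/m})$ is a perturbation of Frobenius norm at most $c_2\sqrt m/n=o(1)$, and the resulting matrix is unitarily similar to a direct sum $C_m(\varphi)\oplus X_n'$.

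Now replace $C_m(\varphi)$ with $T_m(\varphi)$. By Lemma \ref{circ}, the squared norm of the total perturbation tends to
\[
\sum_{k\ge1}k|\varphi_k|^2=\frac1\pi\int_{D_1}|\varphi'|^2dl=\frac{l(\Omega)}\pi .
\]
The new matrix has the eigenvalue $\varphi(0)\notin\partial\Omega$ with multiplicity at least $\lfloor\theta n\rfloor$, so $\gamma$ is not a spectral symbol of the new sequence.
\end{proof}

Our last application uses the multiplicities in Theorem \ref{th:area}. It shows that, among all normal matrices, the circulant $C_n(a)$ is asymptotically a best Frobenius approximation of the triangular Toeplitz matrix $T_n(a)$.

\begin{corollary}\label{toep}
If $a(\zeta)=\sum_{k\ge0}a_k\zeta^k$ is a scalar function, holomorphic near $\overline{D_1}$, then
\[
\lim_{n\to\infty}\ \min_{X\text{ normal}}\|T_n(a)-X\|_2^2=\sum_{k\ge1}k|a_k|^2 .
\]
\end{corollary}
\begin{proof}
The upper bound is Lemma \ref{circ}. For the lower bound we may assume that $a$ is not constant. Suppose that $T_n(a)$ is within distance $r>0$ of a normal matrix for infinitely many $n$.

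Fix $z\in\C$, and let $\zeta_1,\dots,\zeta_{m(z)}$ be the distinct solutions of $a(\zeta)=z$ in $D_1$. For $v_j=(1,\zeta_j,\dots,\zeta_j^{n-1})^T$, every entry of $(T_n(a)^T-zI)v_j$ has modulus at most $|\zeta_j|^n\sum_k|a_k|$. The Gram matrix of the $v_j$ converges to the positive definite matrix $[(1-\overline{\zeta_i}\zeta_j)^{-1}]_{i,j}$. Hence $T_n(a)-zI$ has at least $m(z)$ exponentially small singular values. With $\ve_n=re^{-\sqrt n}$, this gives $N_{\ve_n}(T_n(a)-zI)\ge m(z)$ for all large $n$. By Theorem \ref{th:area}, Fatou's lemma and the area formula,
\[
\pi r^2\ge\int_\C m(z)\,dl(z)=\int_{D_1}|a'|^2dl=\pi\sum_{k\ge1}k|a_k|^2 .\qedhere
\]
\end{proof}

\end{document}
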